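\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\setto}{\rightrightarrows}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Symbolic Computation with Monotone Operators\\ in Several Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

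\begin{document}
\maketitle

\begin{abstract}
Lauster, Luke \& Tam matched the piecewise smooth convex functions used for symbolic Fenchel conjugation on the real line with a class of monotone operators. We extend their correspondence to $\R^n$ without assuming separability. Our classes coincide with theirs when $n=1$, contain all semialgebraic convex functions and monotone operators, and are stable under conjugation, inversion, resolvents and qualified sums. They cannot be enlarged: a maximal monotone operator belongs to our class exactly when the breakpoints of its scalar reductions can be located by formulas in the parameters. Expressions built from one-dimensional and semialgebraic ingredients stay in the classes without any constraint qualification. As applications, we recover potentials of non-maximal operators and prove that cyclic monotonicity of semialgebraic operators is decidable.
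\end{abstract}

\section{Introduction}

Much of convex analysis consists of passing between a function, its Fenchel conjugate and its subdifferential. A computer algebra system can do this exactly only within a class that these operations preserve. Bauschke \& von Mohrenschildt \cite{BvM} identified such a class $\F$ on the real line, and Borwein \& Hamilton \cite{BH} lifted the algorithms to several variables recursively. Lauster, Luke \& Tam \cite{LLT} then described the operator side. They introduced a class $\T$ of monotone operators on $\R$, closed under sums, inverses and resolvents. Their main theorem states that the maximal members of $\T$ are precisely the subdifferentials of the proper members of $\F$. It reaches $\R^n$ only through separable functions and operators.

There are two established approaches to nonseparable problems. The first prescribes the form of the pieces, as with piecewise linear-quadratic functions \cite{LBT,KL} and piecewise polyhedral mappings \cite{LRS}. The second asks that the whole function be semialgebraic or, more generally, definable in an o-minimal structure. Closure properties are then automatic, and the subdifferential obeys the projection formula of Bolte, Daniilidis, Lewis \& Shiota \cite{BDLS}. Neither approach recovers $\F$, whose pieces need not be tame. For instance, $t^2+\sin t$ lies in $\F$ but is definable in no o-minimal structure. Nor can one simply replace intervals by smooth pieces. The strongly convex function $x^2+y^2+|y-\sin x|$ is smooth on a smooth curve and on either side of it, yet its restriction to $y=0$ has infinitely many kinks.

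In this work we require tameness of the singularities only. This leads to classes $\F_n$ and $\T_n$ on $\R^n$, for which we prove the following.
\begin{itemize}
\item The correspondence holds in every dimension, and its case $n=1$ is the theorem of \cite{LLT} (Theorem~\ref{th:main}).
\item The classes are the largest for which the breakpoints of scalar outputs can be located by formulas in the parameters (Theorem~\ref{th:largest}).
\item The classes are closed under the usual operations (Propositions~\ref{prop:Tn} and \ref{prop:Fn}). For $n\ge2$, general sums need a constraint qualification (Example~\ref{ex:cq}). Expressions built from $\F$, $\T$ and definable ingredients need none (Theorem~\ref{th:expr}).
\item Cyclic monotonicity, which is an additional hypothesis once $n\geq2$, is decidable for semialgebraic operators (Theorem~\ref{th:decide}).
\end{itemize}

Several ideas are borrowed. Our function class imposes a form of the projection formula of \cite{BDLS} on both $f$ and $f^*$. Paired stratifications for $f$ and $f^*$ appear, with different requirements, in \cite{FMP}. The stability of tame conormal sets under direct and inverse images is a principle of microlocal geometry \cite[Ch.~VIII]{KS}. Theorem~\ref{th:expr} combines facial reduction \cite{BW} with representations in the style of monotropic programming \cite{R84}. The arithmetic input to Theorem~\ref{th:decide} is due to Sert\"oz, Ouaknine \& Worrell \cite{SOW}, building on Huber \& W\"ustholz \cite{HW}.

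\section{Preliminaries}

We follow the notation of \cite{R,RW}. An inclusion between operators means an inclusion between their graphs. For $p=(x,v)$ and $p'=(x',v')$ in $\R^n\times\R^n$, put
\[
q(p):=\ip{x}{v},\qquad [p,p']:=\ip{x}{v'}+\ip{x'}{v}.
\]
Thus $q(p+p')=q(p)+[p,p']+q(p')$, and $T$ is monotone when $q(p-p')\geq0$ for all $p,p'\in\gph T$.

\begin{fact}[{\cite[\S\S23, 24, 31]{R}}]\label{fact:convex}
Let $f$ be proper, lsc and convex on $\R^n$.
\begin{enumerate}[(a)]
\item The operator $\partial f$ is maximal monotone, and $\partial f^*(v)=(\partial f)^{-1}(v)$ is the set of minimizers of $f-\ip{v}{\cdot}$.
\item For $x\in\dom f$, the closure $\cl f'(x;\cdot)$ of the directional derivative is the support function of $\partial f(x)$. It is identically $-\infty$ when $\partial f(x)=\emptyset$.
\end{enumerate}
An operator is cyclically monotone (resp.\ maximal cyclically monotone) if and only if it is contained in (resp.\ equal to) the subdifferential of such a function. On $\R$, every monotone operator is cyclically monotone.
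\end{fact}

\begin{fact}[{\cite[Th.~12.41, 12.43]{RW}}]\label{fact:cq}
If $T$ is maximal monotone, then $\ri\dom T=\ri\conv\dom T$. If this set meets the range of the affine map $t\mapsto At+b$, then $A^\top T(A\cdot+b)$ is maximal monotone.
\end{fact}

Fix an o-minimal expansion of the real field \cite{vdD}. \emph{Definable} means definable in it, with real parameters. The reader may take ``definable'' to mean ``semialgebraic'', or may also allow $\exp$ and $\log$ \cite{W}.

\begin{fact}[Cell decomposition {\cite[Ch.~3, 4, 7]{vdD}}]\label{fact:cell}
Given $k\ge1$ and finitely many definable subsets of $\R^m$, there is a decomposition of $\R^m$ into finitely many $C^k$ cells such that each of the sets is a union of cells. For $l<m$, the projections of the cells to the first $l$ coordinates form a cell decomposition of $\R^l$. Each cell maps submersively onto its projection, with cells as fibres. A cell of dimension $d$ is the image of $\R^d$ under a definable $C^k$ embedding. A definable subset of $\R^d$ with empty interior has dimension less than $d$.
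\end{fact}

A \emph{stratification} $\mathcal P$ of $\R^m$ is a finite partition into definable $C^1$ submanifolds, called strata. No frontier condition is imposed. We write $\mathcal P_y$ for the tangent space at $y$ to the stratum containing $y$. Refining $\mathcal P$ can only shrink $\mathcal P_y$.

\begin{fact}[Aschenbrenner \& Fischer]\label{fact:AF}
Every definable monotone operator has a definable maximal monotone extension.
\end{fact}

This is the definable Kirszbraun theorem \cite[Th.~A]{AF}, applied to the nonexpansive map $x+v\mapsto x-v$, where $(x,v)\in\gph T$.

Finally, we recall the classes studied in \cite{LLT}. Both refer to the open intervals left by deleting finitely many breakpoints from $\R$. A closed convex function, continuous on its domain, belongs to $\F$ if on each such interval it is affine, or differentiable and strictly convex, or identically $+\infty$. An operator belongs to $\T$ if it has a maximal monotone extension which on each such interval is single-valued and constant, or single-valued, continuous and strictly monotone, or empty.

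\section{Operators in Several Dimensions}

We begin with functions. The first condition below controls kinks and the second controls affine pieces.

\begin{definition}[$\F_n$-functions]\label{def:F}
A proper, lsc, convex function $f$ on $\R^n$ belongs to $\F_n$ if there are stratifications $\mathcal M$ and $\mathcal N$ of $\R^n$ such that:
\begin{enumerate}[(a)]
\item for each $x\in\dom f$, the function $\cl f'(x;\cdot)$ is either identically $-\infty$, or finite and linear on $\mathcal M_x$;
\item for each $v\in\R^n$, any two minimizers of $f-\ip{v}{\cdot}$ differ by a vector orthogonal to $\mathcal N_v$.
\end{enumerate}
\end{definition}

\begin{remark}
In the interior of its domain $f$ is locally Lipschitz, so there (a) says that the restriction of $f$ to each stratum is differentiable. The function $f$ itself need not be definable. Continuity on the domain is not required, because conjugation does not preserve it when $n\ge2$ \cite[\S10]{R}.
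\end{remark}

For operators, jumps and constant pieces are two instances of one phenomenon: equality in the monotonicity inequality.

\begin{definition}[$\T_n$-operators]\label{def:T}
Let $T:\R^n\setto\R^n$ be monotone. Points $p,p'\in\gph T$ form a \emph{null pair} if $q(p-p')=0$. We call $T$ \emph{stratified} if there is a stratification $\mathcal P$ of $\R^{2n}$ such that
\[
[p-p',\zeta]=0\qquad\text{for every null pair $(p,p')$ and every }\zeta\in\mathcal P_p.
\]
The class $\T_n$ consists of the operators that have a stratified maximal monotone extension.
\end{definition}

The next lemma, a form of the definable Sard theorem, underlies all of the closure properties.

\begin{lemma}\label{lem:image}
Let $\mathcal P$ be a stratification of $\R^m$, let $W\subseteq\R^m$ be a subspace and let $\pi:\R^m\to\R^l$ be linear. There is a stratification $\mathcal Q$ of $\R^l$ such that $\mathcal Q_{\pi y}\subseteq\pi(\mathcal P_y\cap W)$ for all $y\in W$.
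\end{lemma}
\begin{proof}
Take a $C^1$ cell decomposition of $\R^l\times\R^m$ compatible with the sets $\{(\pi y,y):y\in P\cap W\}$, $P\in\mathcal P$. Let $\mathcal Q$ be its projection to $\R^l$. For $y\in W$, the cell through $(\pi y,y)$ lies in one of these sets. Its tangent vectors at that point therefore have the form $(\pi\zeta,\zeta)$ with $\zeta\in\mathcal P_y\cap W$. The cell maps submersively onto the stratum through $\pi y$, which gives the inclusion.
\end{proof}

\begin{lemma}\label{lem:jump}
If $T$ is stratified, there is a stratification $\mathcal M$ of $\R^n$ such that $v-v'\perp\mathcal M_x$ whenever $v,v'\in T(x)$.
\end{lemma}
\begin{proof}
The points $p=(x,v)$ and $p'=(x,v')$ form a null pair, and $[p-p',\zeta]=\ip{v-v'}{\pi\zeta}$, where $\pi(x,v):=x$. Apply Lemma~\ref{lem:image} with $W=\R^{2n}$.
\end{proof}

It is convenient to treat several operations at once. For $R:\R^{m+n}\setto\R^{m+n}$ and $T:\R^n\setto\R^n$, define the \emph{reduction} $R\diamond T:\R^m\setto\R^m$ by
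\[
u\in(R\diamond T)(t)\iff (u,-v)\in R(t,x)\ \text{ for some }(x,v)\in\gph T.
\]
This is the operator analogue of forming $\inf_x\{g(t,x)+f(x)\}$. The skew map $R(t,x)=(x,-t)$ gives $T^{-1}$. The normal cone operator of $\{(t,x):x=At+b\}$ gives $A^\top T(A\cdot+b)$. Sums are included, since $T_1+T_2=A^\top(T_1\times T_2)A$ for $At=(t,t)$.

\begin{proposition}[Stratified operators]\label{prop:strat}
Definable monotone operators are stratified. If $R$ and $T$ are stratified, then so are $\lambda T$ for $\lambda>0$, $R\times T$ and, when the dimensions match, $R\diamond T$. In particular, inverses and sums of stratified operators are stratified.
\end{proposition}
\begin{proof}
Let $T$ be definable, and choose $\mathcal P$ compatible with $\gph T$. For a null pair $(p,p')$, the function $y\mapsto q(y-p')$ is nonnegative on the stratum of $p$ and vanishes at $p$. Hence its derivative $[p-p',\cdot]$ vanishes on $\mathcal P_p$.

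For $\lambda T$, transport the stratification by $(x,v)\mapsto(x,\lambda v)$, which multiplies $q$ by $\lambda$. Both components of a null pair of $R\times T$ are null pairs, so the product of the two stratifications serves for $R\times T$. Call it $\mathcal P$.

Write a point of $\gph R\times\gph T$ as $y=(t,x,u,w,x',v')$, where $(u,w)\in R(t,x)$ and $v'\in T(x')$. Let $W$ be the subspace $\{x=x',\ w=-v'\}$ and put $\pi y:=(t,u)$. Then
\[
\gph(R\diamond T)=\pi\bigl(W\cap\gph(R\times T)\bigr),\qquad q(\pi y)=q(y)\quad(y\in W).
\]
So $R\diamond T$ is monotone, and each of its null pairs is the image of a null pair $(y,y')$ of $R\times T$ lying in $W$. For $\zeta\in\mathcal P_y\cap W$, polarization gives $[\pi y-\pi y',\pi\zeta]=[y-y',\zeta]=0$. Lemma~\ref{lem:image} now supplies the required stratification.
\end{proof}

\begin{proposition}[Properties of $\T_n$-operators]\label{prop:Tn}
The following assertions hold.
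\begin{enumerate}[(a)]
\item Every definable monotone operator on $\R^n$ belongs to $\T_n$.
\item If $T_1\in\T_m$ and $T_2\in\T_n$, then $T_1\times T_2\in\T_{m+n}$.
\item If $T\in\T_n$ and $\lambda\geq0$, then $\lambda T$, $T^{-1}$ and $(I+\lambda T)^{-1}$ belong to $\T_n$.
\item If $T_1,T_2\in\T_n$ are maximal monotone and $\ri\dom T_1\cap\ri\dom T_2\neq\emptyset$, then $T_1+T_2$ is a maximal member of $\T_n$.
\item If $T\in\T_n$ is maximal monotone and $\ri\dom T$ meets the range of $A\cdot+b:\R^m\to\R^n$, then $A^\top T(A\cdot+b)$ is a maximal member of $\T_m$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), combine Fact~\ref{fact:AF} with Proposition~\ref{prop:strat}. Parts (d) and (e) follow from Fact~\ref{fact:cq} and Proposition~\ref{prop:strat}. In (b) and (c) we may pass to stratified maximal extensions. Products, inverses and positive multiples preserve both properties, $0T$ is contained in the zero operator, and (d) applies to $I+\lambda T$.
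\end{proof}

We can now state the correspondence.

\begin{theorem}\label{th:main}
Let $n\ge1$. If $f\in\F_n$, then $\partial f$ is a maximal monotone member of $\T_n$. Conversely, every maximal cyclically monotone $T\in\T_n$ equals $\partial f$ for some proper, lsc, convex $f$, and each such $f$ lies in $\F_n$.

Moreover, for every choice of o-minimal structure, $\T_1=\T$ and $\F_1$ is the set of proper members of $\F$.
\end{theorem}
\begin{proof}
The support function of a nonempty set $C$ is finite and linear on a subspace $V$ exactly when $C-C\perp V$. By Fact~\ref{fact:convex}, the conditions of Definition~\ref{def:F} are therefore equivalent to
\begin{equation}\label{eq:two}
\partial f(x)-\partial f(x)\perp\mathcal M_x,\qquad \partial f^*(v)-\partial f^*(v)\perp\mathcal N_v\qquad(x,v\in\R^n).
\end{equation}

Suppose that \eqref{eq:two} holds, and let $p=(x,v)$, $p'=(x',v')$ be a null pair of $\partial f$. The nonnegative numbers
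\[
f(x')-f(x)-\ip{v}{x'-x}\quad\text{and}\quad f(x)-f(x')-\ip{v'}{x-x'}
\]
add up to $q(p-p')=0$, so both vanish. Hence $v\in\partial f(x')$ and $v'\in\partial f(x)$. By \eqref{eq:two}, $v-v'\perp\mathcal M_x$ and $x-x'\perp\mathcal N_v$. Thus $[p-p',\cdot]$ vanishes on $\mathcal M_x\times\mathcal N_v$, and the product stratification shows that $\partial f$ is stratified.

Conversely, let $T\in\T_n$ be maximal cyclically monotone. Fact~\ref{fact:convex} provides $f$ with $T=\partial f$, and shows that $T$ is maximal monotone. So $T$ is stratified, and so is $T^{-1}$. For any such $f$, Lemma~\ref{lem:jump} applied to $T$ and $T^{-1}$ gives \eqref{eq:two}.

Now let $n=1$, so that every maximal monotone operator is of the form $T=\partial f$. A stratification of $\R$ has $\mathcal M_x=\R$ outside a finite set, and any finite set can be the exceptional one. Hence $f\in\F_1$, or equivalently $T\in\T_1$, if and only if $T$ and $T^{-1}$ are multivalued at only finitely many points. This holds when $f\in\F$ or $T\in\T$.

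Conversely, assume this finiteness. Take as breakpoints the points where $T$ is multivalued, the finite endpoints of $\dom T$, and the finite endpoints of the nondegenerate intervals $T^{-1}(v)$. On each remaining interval, either $T$ is empty and $f=+\infty$, or $T$ is single-valued. In the latter case $T=f'$ is continuous, and is constant or strictly increasing. An lsc convex function on $\R$ is continuous on its domain, so $f\in\F$ and $T\in\T$. The classes $\T_1$ and $\T$ thus have the same maximal members, and both consist of the operators contained in those members.
\end{proof}

\begin{proposition}[Properties of $\F_n$-functions]\label{prop:Fn}
The class $\F_n$ contains all definable proper, lsc, convex functions and all separable sums of proper $\F$-functions. If $f,g\in\F_n$ and $\lambda>0$, then $f^*\in\F_n$ and $\lambda f\in\F_n$. Also, $f+g\in\F_n$ whenever $\ri\dom f\cap\ri\dom g\ne\emptyset$.
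\end{proposition}
\begin{proof}
Apply Theorem~\ref{th:main} and Proposition~\ref{prop:Tn} to the subdifferentials. For sums, use the sum rule \cite[Th.~23.8]{R}.
\end{proof}

A symbolic computation usually involves parameters, and its output must give the breakpoints as formulas in those parameters. We now show that this requirement alone forces Definition~\ref{def:T}. Exchanging $t$ and $u$ in $\gph R_s$ inverts $R_s\diamond T$, so condition (ii) below governs constant pieces as well as jumps.

\begin{theorem}[The classes cannot be enlarged]\label{th:largest}
For a monotone operator $T:\R^n\setto\R^n$, the following are equivalent.
\begin{enumerate}[(i)]
\item $T$ is stratified.
\item For every definable family $(R_s)_{s\in\Theta}$ of monotone operators on $\R^{1+n}$, there is a definable family $(B_s)_{s\in\Theta}$ of finite subsets of $\R$ such that $R_s\diamond T$ is at most single-valued outside $B_s$.
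\end{enumerate}
In particular, a maximal monotone operator belongs to $\T_n$ if and only if it satisfies (ii). A proper, lsc, convex function belongs to $\F_n$ if and only if its subdifferential satisfies (ii).
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Let $\mathcal P$ be as in Definition~\ref{def:T}. In the space with ordered coordinates $(s,t,u,x,v)$, take a $C^1$ cell decomposition compatible with the set
\[
\{s\in\Theta,\ (u,-v)\in R_s(t,x)\}
\]
and with the sets $\{(x,v)\in P\}$, $P\in\mathcal P$. Each projected cell in $(s,t)$-space is a graph or a band over a cell in $s$-space. Let $B$ be the union of the graphs. Its fibres $B_s$ are finite.

Let $t\notin B_s$, and let $u,u'\in(R_s\diamond T)(t)$ be witnessed by $p=(x,v)$ and $p'=(x',v')$ in $\gph T$. Monotonicity of $R_s$ gives $q(p-p')\le0$, so $(p,p')$ is a null pair. The cell through $(s,t,u,p)$ maps submersively onto a band. It therefore contains a $C^1$ curve $\tau\mapsto(s,t+\tau,u(\tau),p(\tau))$ passing through that point at $\tau=0$. Monotonicity of $R_s$ gives
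\[
\tau\,(u(\tau)-u')-q(p(\tau)-p')\geq0,
\]
with equality at $\tau=0$. Differentiating, we obtain $u-u'=[p-p',\dot p(0)]$. The right side vanishes because $\dot p(0)\in\mathcal P_p$. Hence $u=u'$.

\smallskip
(ii)$\Rightarrow$(i): Put
\[
\Sigma:=\{(p,\xi)\in\R^{2n}\times\R^{2n}:\ p,\,p+\xi\in\gph T,\ q(\xi)=0\}.
\]
Call a definable subset of $\R^{4n}$ \emph{isotropic} if $[\xi,\dot p]=0$ along every $C^1$ curve $(p,\xi)$ in it. We claim that, for every definable $X\subseteq\{(p,\xi):q(\xi)=0\}$, finitely many isotropic sets cover $\Sigma\cap X$.

We use induction on $d=\dim X$. Finite sets are isotropic, so let $d\geq1$. We may assume that $X$ is the image of a definable $C^2$ embedding $\gamma=(p,\xi):\R^d\to\R^{4n}$. The functions $\mu_i:=[\xi,\partial_ip]$ are $C^1$, and $\gamma$ maps their common zero set to an isotropic set. By induction, it suffices to place each set
\[
Z_i:=\{z\in\R^d:\gamma(z)\in\Sigma,\ \mu_i(z)\ne0\}
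\]
inside a definable set with empty interior. Take $i=1$, and write $z=(t,\omega)$ and $\mu=\mu_1$.

For $s=(\omega,a,b,K)$ with $a<b$, let $\gph R_s$ consist of the points
\[
\bigl((t,x),\,(Kt+\lambda\mu(t,\omega),\,-v)\bigr),\qquad (x,v)=p(t,\omega)+\lambda\xi(t,\omega),
\]
where $t\in[a,b]$ and $\lambda\in\{0,1\}$. We show that, for fixed $\omega,a,b$, the operator $R_s$ is monotone when $K$ is large. Compare the points given by $(t,\lambda)$ and $(t',\lambda')$. Use primes for values at $t'$, and put $\delta=t-t'$. The difference of their $(x,v)$-components is
\[
\Delta=(\lambda-\lambda')\xi+\eta,\qquad \eta:=p-p'+\lambda'(\xi-\xi')=O(\delta).
\]
Since $q(\xi)=q(\xi')=0$, we have $[\xi,\xi-\xi']=q(\xi-\xi')=O(\delta^2)$. Also $[\xi,p-p']=\mu\delta+O(\delta^2)$. Therefore
\[
q(\Delta)=(\lambda-\lambda')[\xi,\eta]+q(\eta)=(\lambda-\lambda')\mu\delta+O(\delta^2).
\]
The expression in the monotonicity inequality for $R_s$ is then
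\[
\delta\,(K\delta+\lambda\mu-\lambda'\mu')-q(\Delta)=K\delta^2+O(\delta^2).
\]
The error term is uniform on $[a,b]$ and independent of $K$, so the expression is nonnegative for large $K$.

Let $\Theta$ be the definable set of those $s$ for which $R_s$ is monotone, and let $(B_s)$ be given by (ii). Consider the definable set
\[
Z:=\{(t,\omega):\ t\in B_s\text{ for every }s=(\omega,a,b,K)\in\Theta\text{ with }a<t<b\}.
\]
If $(t,\omega)\in Z_1$ and $a<t<b$, then $(R_s\diamond T)(t)$ contains the distinct values $Kt$ and $Kt+\mu(t,\omega)$. Thus $Z_1\subseteq Z$. If $Z$ contained a segment $(a,b)\times\{\omega\}$, then for large $K$ the finite set $B_{(\omega,a,b,K)}$ would contain $(a,b)$. So $Z$ has empty interior, and the claim follows.

Cover $\Sigma$ by finitely many isotropic sets, and stratify $\R^{4n}$ compatibly with them. Apply Lemma~\ref{lem:image} to the projection $(p,\xi)\mapsto p$, with $W=\R^{4n}$, to obtain a stratification $\mathcal Q$ of $\R^{2n}$. For $(p,\xi)\in\Sigma$, every $\zeta\in\mathcal Q_p$ is the $p$-component of a vector tangent at $(p,\xi)$ to an isotropic stratum. Hence $[\xi,\zeta]=0$, and $T$ is stratified.
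\end{proof}

On the line, sums need no constraint qualification \cite{LLT}. In every dimension the same is true of objects assembled from one-dimensional and definable ingredients.

\begin{theorem}[Expressions need no qualification]\label{th:expr}\leavevmode
\begin{enumerate}[(a)]
\item Start from members of $\T$ and definable monotone operators. Apply finitely many sums, products, nonnegative multiples, inverses and reductions $R\diamond{}$ by definable monotone $R$. If the result acts on $\R^n$, it belongs to $\T_n$.
\item Start from proper members of $\F$ and definable proper, lsc, convex functions. Apply finitely many sums, positive multiples, conjugations and compositions with affine maps, obtaining a proper function at each step. If the result is a function on $\R^n$, it belongs to $\F_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a): Every such operator is contained in one of the form
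\begin{equation}\label{eq:normal}
R\diamond S,\qquad S=T_1\times\dots\times T_k,
\end{equation}
where $R$ is definable and monotone and $T_j\in\T$. Indeed, the starting operators have this form, products preserve it, and $\lambda(R\diamond S)=(\lambda R)\diamond(\lambda S)$ for $\lambda>0$. A multiple by $0$ lies in the zero operator. Two successive reductions combine into one by eliminating the variables that they share. The combined operator is definable, and it is monotone by addition of the two monotonicity inequalities.

We prove by induction on $k$ that \eqref{eq:normal} lies in $\T_n$. The case $k=0$ is Proposition~\ref{prop:Tn}(a). For $k\geq1$, we may assume that $R\diamond S$ has nonempty graph. By Fact~\ref{fact:AF}, we may also assume that $R$ and all $T_j$ are maximal. Then $R\diamond S$ is stratified by Proposition~\ref{prop:strat}. The set
\[
D:=\{(x-x',\,w+v'):\ (u,w)\in R(t,x)\text{ for some }t,u,\ \ v'\in S(x')\}
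\]
contains $0$. We distinguish two cases.

Suppose that $0\in\ri\conv D$. The linear bijection
\[
(t,x,u,w,x',v')\mapsto\Bigl((t,\ x-x',\ w+v'),\ \bigl(u,\ \tfrac12(w-v'),\ \tfrac12(x+x')\bigr)\Bigr)
\]
preserves $q$. It therefore carries $\gph(R\times S)$ to the graph of a maximal monotone operator $G$. We have $R\diamond S=L^\top GL$ with $Lt=(t,0,0)$. The set $D$ is the projection of $\dom G$ along the range of $L$, and relative interiors of convex sets commute with linear images. So the range of $L$ meets $\ri\dom G$. By Fact~\ref{fact:cq}, $R\diamond S$ is maximal, and hence lies in $\T_n$.

Otherwise, there is $(\alpha,\beta)\neq0$ with $\ip{\alpha}{x-x'}+\ip{\beta}{w+v'}\ge0$ on $D$. Choose $j$ with $(\alpha_j,\beta_j)\ne0$. The pair $(x'_j,v'_j)$ ranges over $\gph T_j$ independently of the other variables. Consequently, whenever $x=x'$ and $w=-v'$, this pair minimizes $\beta_jv'_j-\alpha_jx'_j$ over $\gph T_j$. These minimizers form a monotone subset of a line. Either there is only one of them, or the whole line is monotone. In both cases they lie in the graph of a definable monotone operator. Replacing $T_j$ by that operator loses no point of $\gph(R\diamond S)$, and absorbing it into $R$ lowers $k$.

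\smallskip
(b): Call $f$ \emph{representable} if
\[
f(t)=\inf_{x\in\R^k}h(t,x),\qquad h(t,x)=g(t,x)+\Phi(x),\qquad\Phi(x)=\sum_{j=1}^k\phi_j(x_j),
\]
where $g$ is definable, proper, lsc and convex, $\phi_j\in\F_1$, $h$ is proper, and the recession function $h^\infty$ satisfies
\begin{equation}\label{eq:rec}
d\mapsto h^\infty(0,d)\text{ is nonnegative and its zero set is a subspace.}
\end{equation}
By \cite[Th.~9.2]{R}, $f$ is then proper, lsc and convex, and the infimum is attained on $\dom f$.

The starting functions are representable. For $\phi\in\F_1$, take $g$ to be the indicator function of $\{t=x\}$. Positive multiples and proper affine compositions preserve representability \cite[Th.~9.5]{R}. So do proper sums: use $h_1(t,x)+h_2(t,x')$, whose recession function at $(0,d,d')$ is $h_1^\infty(0,d)+h_2^\infty(0,d')$ \cite[Th.~9.3]{R}. It remains to show that a representable $f$ lies in $\F_n$ and has a representable conjugate.

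Choose a representation with $k$ minimal, and put $C:=\dom\Phi-\pi(\dom g)$, where $\pi(t,x)=x$. Then $0\in C$, and we claim that $0\in\ri C$. If not, some $\alpha\ne0$ satisfies $\ip{\alpha}{\cdot}\geq0$ on $C$. For $(t,x)\in\dom h$, the point $x$ then minimizes $\ip{\alpha}{\cdot}$ over $\prod_j\dom\phi_j$. So $x_j$ is constant on $\dom h$ whenever $\alpha_j\neq0$. Substituting this constant preserves \eqref{eq:rec} and lowers $k$, a contradiction.

Since $0\in\ri C$, the rules for subdifferentials and conjugates of sums apply to $h$ \cite[Th.~23.8, 16.4]{R}. By attainment, $u\in\partial f(t)$ if and only if $(u,0)\in\partial h(t,x)$ for some $x$. Hence $\partial f=\partial g\diamond\partial\Phi$. This operator is stratified, so $f\in\F_n$ by Theorem~\ref{th:main}. Moreover,
\[
f^*(u)=h^*(u,0)=\inf_v\tilde h(u,v),\qquad \tilde h(u,v):=g^*(u,-v)+\sum_{j}\phi_j^*(v_j).
\]
The function $\tilde h$ is proper because $f^*$ is. By \cite[Th.~13.3]{R}, $\tilde h^\infty(0,\cdot)$ is the support function of $C$. It satisfies \eqref{eq:rec} because $0\in\ri C$. Thus $f^*$ is representable.
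\end{proof}

For arbitrary members of the classes, the qualification cannot be dropped.

\begin{example}[Necessity of the qualification]\label{ex:cq}
For $y\ge0$, put
\[
g(x,y):=3x^2-(y+|x|^3)^{2/3}+\sqrt{x^2+y^2},\qquad f(x,y):=y^2+\sum_{k\ge1}2^{-k}g(x-k,y),
\]
and let $f=+\infty$ for $y<0$. Write $r=y+|x|^3$. For $y>0$, the Hessian of $-r^{2/3}$ is
\[
\tfrac29r^{-4/3}\nabla r\nabla r^\top-4|x|r^{-1/3}e_1e_1^\top\succeq-4e_1e_1^\top .
\]
Hence $g-x^2$ is convex and $f$ is strongly convex. Near each point of its domain other than the points $(k,0)$, $k\geq1$, the function $f$ agrees on the half-plane with a $C^1$ function. At the exceptional points, $f(k,y)-f(k,0)=-2^{-k}y^{2/3}+O(y)$, so $\partial f(k,0)=\emptyset$. Thus $f\in\F_2$, with $\mathcal N=\{\R^2\}$ and with $\mathcal M$ consisting of the line $H=\{y=0\}$ and the two open half-planes.

The function $\psi:=f(\cdot,0)$ has a kink at every positive integer. Away from these integers, $(\partial f+N_H)(x,0)$ contains $(\psi'(x),0)$. Any maximal monotone extension has closed graph, so it takes both values $(\psi'_\pm(k),0)$ at $(k,0)$. But a stratification compatible with $H$ has tangent space $H$ at all but finitely many points of $H$. By Lemma~\ref{lem:jump}, the extension is not stratified. Therefore $\partial f+N_H\notin\T_2$ and $f+\iota_H\notin\F_2$.
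\end{example}

\section{Examples and Illustrations}

We first exhibit nonseparable members of the classes. We then turn to the hypothesis of cyclic monotonicity in Theorem~\ref{th:main}: how to find a potential, and how to decide whether one exists.

\subsection{Value Functions and Spectral Functions}

Let $g$ be definable, proper, lsc and convex, let $\phi_1,\dots,\phi_k\in\F_1$, and put $h(t,x)=g(t,x)+\sum_j\phi_j(x_j)$. Suppose that the closure of the value function $t\mapsto\inf_xh(t,x)$ is proper. This closure is $(h^*(\cdot,0))^*$, so it lies in $\F_n$ by Theorem~\ref{th:expr}. For scalar $t$ it has only finitely many kinks and affine pieces, however irregularly the derivatives of the $\phi_j$ increase.

\begin{example}[Spectral functions]
Let $\phi\in\F_1$. For a symmetric $m\times m$ matrix $X$ with eigenvalues $\lambda_1(X)\geq\dots\geq\lambda_m(X)$, put $f(X):=\sum_i\phi(\lambda_i(X))$. The set
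\[
C:=\Bigl\{(X,z):\ z_1\ge\dots\ge z_m,\ \ \sum_{i\le l}\lambda_i(X)\le\sum_{i\le l}z_i\ \ (l<m),\ \ \tr X=\sum_iz_i\Bigr\}
\]
is closed, convex and semialgebraic. The majorization inequality gives $f(X)=\min_z\{\iota_C(X,z)+\sum_i\phi(z_i)\}$. Since $f$ is lsc, it is an expression in the sense of Theorem~\ref{th:expr}(b).

It follows that $f+g\in\F_{m(m+1)/2}$ for every definable lsc convex $g$ for which the sum is proper. The proximity operator of $f+g$ lies in $\T_{m(m+1)/2}$. For $\phi(t)=t^2+\sin t$ and $m\geq2$, the function $f$ is neither separable nor definable in any o-minimal structure.
\end{example}

\subsection{Recovery of Potentials}

The recovery of penalty functions in \cite{LLT} begins by finding a maximal cyclically monotone extension of a given operator. For definable operators, this step reduces to a finite system of inequalities. The construction combines Rockafellar's antiderivative \cite[Th.~24.8]{R} with the treatment of finite data in \cite{LCNS}.

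Let $T$ be definable with nonempty graph. Decompose $\gph T$ into the images of definable $C^2$ embeddings $(x_i,v_i):\R^{d_i}\to\R^{2n}$, $i=1,\dots,r$. Consider the $C^1$ one-forms $\omega_i:=\ip{v_i}{dx_i}$. If they are all closed, let $F_i$ be the primitive of $\omega_i$ with $F_i(0)=0$, and set
\[
D_{ij}(z,z'):=F_j(z')-F_i(z)-\ip{v_i(z)}{x_j(z')-x_i(z)},\qquad\delta_{ij}:=\inf D_{ij}.
\]

\begin{proposition}[Recovery of potentials]\label{prop:potential}
The operator $T$ is cyclically monotone if and only if every $\omega_i$ is closed and there are $c_1,\dots,c_r\in\R$ with $c_i-c_j\le\delta_{ij}$ for all $i,j$. In that case $T\subseteq\partial f$ for the proper, lsc, convex function
\begin{equation}\label{eq:potential}
f(y):=\max_i\ \sup_{z}\ \{c_i+F_i(z)+\ip{v_i(z)}{y-x_i(z)}\}.
\end{equation}
This function is definable in the Pfaffian closure of the given structure, and so belongs to the class $\F_n$ of that closure.
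\end{proposition}
\begin{proof}
Suppose that $T\subseteq\partial\varphi$. Then
\begin{equation}\label{eq:squeeze}
\ip{v_i(z)}{x_i(z')-x_i(z)}\le\varphi(x_i(z'))-\varphi(x_i(z))\le\ip{v_i(z')}{x_i(z')-x_i(z)}.
\end{equation}
Locally the outer terms differ by $O(\|z-z'\|^2)$, so $\varphi\circ x_i$ is differentiable with differential $\omega_i$. Hence $\omega_i$ is closed and $\varphi\circ x_i=F_i+c_i$ for a constant $c_i$. The subgradient inequality now reads $c_i-c_j\leq\delta_{ij}$.

Conversely, these inequalities say that, at $y=x_j(z')$, the supremum in \eqref{eq:potential} is attained by the affine function indexed by $(j,z')$. So $f$ is proper and $v_j(z')\in\partial f(x_j(z'))$. Finally, the Pfaffian closure is o-minimal, and it defines every $C^1$ function on $\R^d$ whose partial derivatives are definable and $C^1$ \cite{Sp}. It therefore defines each $F_i$, and hence $f$.
\end{proof}

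\subsection{Deciding Cyclic Monotonicity}

In this subsection, semialgebraic sets and maps are given by formulas with real algebraic coefficients. First-order statements about them are decidable, and cell decompositions, parametrizations and selections can be computed \cite{BPR}. Cyclic monotonicity, however, involves cycles of every length. The next example shows that it has no first-order description.

\begin{example}[A transcendental criterion]
Let $a\in[2,3]$ and $b\in[0,1]$. On the unit circle $x(\theta)=(\cos\theta,\sin\theta)$, define
\[
T_{a,b}(x(\theta)):=10\,x(\theta)+\tau(\theta)\,x'(\theta),\qquad \tau(\theta):=|\sin\theta|\Bigl(\frac1{a+\cos\theta}-b\Bigr),
\]
and let $T_{a,b}$ be empty elsewhere. This is a semialgebraic family. We claim that $T_{a,b}$ is cyclically monotone exactly when $b=\frac12\log\frac{a+1}{a-1}$.

That equation says that $\int_0^{2\pi}\tau\,d\theta=0$, which is necessary by \eqref{eq:squeeze}. Conversely, suppose that $\tau$ has a $2\pi$-periodic primitive $F$. We have $|\tau|\le1$, and $\tau$ is $2$-Lipschitz. For $|h|\le\pi$, the bounds $1-\cos h\geq2h^2/\pi^2$ and $|h-\sin h|\le h^2$ give
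\[
\ip{T_{a,b}(x(\theta))}{x(\theta+h)-x(\theta)}=10(\cos h-1)+\tau(\theta)\sin h\le\tau(\theta)h-h^2\le F(\theta+h)-F(\theta).
\]
Summing around a cycle proves cyclic monotonicity.
\end{example}

By a \emph{$1$-period} we mean a finite sum of convergent integrals $\int_a^b\rho(t)\,dt$, where $\rho$ is semialgebraic and $a,b$ are real algebraic or infinite.

\begin{fact}[Sert\"oz, Ouaknine \& Worrell]\label{fact:sign}
The sign of a given $1$-period is computable.
\end{fact}

More precisely, \cite[Cor.~1.0.13]{SOW} decides equality of integrals of rational differentials on curves over $\overline{\mathbb Q}$, taken along chains that avoid the poles and have algebraic boundary. To reach this form, cut $(a,b)$ into intervals on which $\rho$ is analytic. At each end $e$, substitute $t=e\pm\tau^N$ or $t=\pm\tau^{-N}$, with $N$ taken from the Puiseux expansion of $\rho$. The integral converges at $e$ exactly when the new integrand has no pole at $\tau=0$. Thus convergence is decidable, and convergent integrals have the required form. Once a $1$-period is known to be nonzero, numerical integration finds its sign.

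The following lemma adapts the tangency method of polynomial optimization \cite{HP} to functions of which only the gradient is semialgebraic.

\begin{lemma}\label{lem:inf}
Let $D:\R^m\to\R$ be $C^1$. Given that $D(0)$ is a specified algebraic number and $\nabla D$ a specified semialgebraic map, one can decide whether $\inf D=-\infty$. If it is finite, one can compute it as a $1$-period.
\end{lemma}
\begin{proof}
At an algebraic point $z$, the value $D(z)=D(0)+\int_0^1\ip{\nabla D(tz)}{z}\,dt$ is a $1$-period. Consider the semialgebraic set
\[
\Gamma:=\{(s,z):\ s=\|z\|>0,\ \nabla D(z)\in\R z\}.
\]
By Lagrange's rule, the minimum of $D$ on the sphere of radius $s$ is attained in the fibre $\Gamma_s$.

Decompose $\Gamma$ into $C^1$ cells, with $s$ as the first coordinate. Each cell $C$ lies over a point or an interval $J_C$. Its fibres $C_s$ are connected submanifolds of spheres, and $\nabla D$ is normal to them. So $D$ is constant on each $C_s$. Choose semialgebraic selections $z_C(s)\in C_s$. Then $\inf D$ is the least of $D(0)$ and the finitely many quantities $\inf_{s\in J_C}D(z_C(s))$.

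Cut $J_C$ into finitely many algebraic points and open intervals such that, on each interval, $z_C$ is $C^1$ and the semialgebraic function $\rho:=\ip{\nabla D(z_C)}{z_C'}$ has constant sign. At the points, the value of $D\circ z_C$ is a $1$-period. On each interval, $D\circ z_C$ is monotone, so its infimum is its limit at an endpoint $e$ determined by the sign of $\rho$. This limit equals $D(z_C(s_0))+\int_{s_0}^e\rho(s)\,ds$ for any rational $s_0$ in the interval. We can decide whether it is finite, and Fact~\ref{fact:sign} allows us to select the least of all these values.
\end{proof}

\begin{theorem}\label{th:decide}
There is an algorithm which, given a semialgebraic operator $T:\R^n\setto\R^n$ with real algebraic coefficients, decides whether $T$ is cyclically monotone. If it is, and its graph is nonempty, the algorithm returns a potential of the form \eqref{eq:potential} whose constants $c_i$ are $1$-periods.
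\end{theorem}
\begin{proof}
Compute the embeddings $(x_i,v_i)$ and test the first-order statements $d\omega_i=0$. If one fails, $T$ is not cyclically monotone. Otherwise each $D_{ij}$ has a semialgebraic gradient and an algebraic value at the origin, so Lemma~\ref{lem:inf} computes $\delta_{ij}$.

The system $c_i-c_j\le\delta_{ij}$ is solvable if and only if all $\delta_{ij}$ are finite and
\[
\delta_{i_1i_2}+\delta_{i_2i_3}+\dots+\delta_{i_li_1}\geq0
\]
for all $l\geq1$ and all distinct $i_1,\dots,i_l$. These are finitely many sign conditions on $1$-periods, which Fact~\ref{fact:sign} decides. When they hold, a solution is obtained by taking $c_i$ to be the least $\delta$-length of a simple path from $i$ to $1$. Proposition~\ref{prop:potential} completes the proof.
\end{proof}

We make no claim about the running time of this algorithm. We also do not know whether a semialgebraic cyclically monotone operator always has a maximal cyclically monotone extension that is itself semialgebraic.

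\end{document}
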